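# Feedback Stackelberg Stochastic Differential Games: A Stability Criterion and Counterexamples for the Başar–Haurie Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Başar and Haurie conceived the continuous-time feedback Stackelberg solution as a limit of discrete-time solutions. It is computed from the coupled Hamilton–Jacobi–Bellman (HJB) system that this limit formally produces, and the validity of the limit has been an open problem. We show that it can fail when the follower controls the diffusion.

Consider a smooth, spatially periodic, uniformly nondegenerate game with compact action sets, and a smooth solution of its HJB system along which the static games are regular. We attach to it a $2\times2$ amplification matrix. If the system is parabolic and this matrix has spectral radius below one at all nonzero frequencies, the values and strategies of the Euler-discretized games converge at first order. Both conditions are automatic if the follower does not control the diffusion. If the spectral radius exceeds one somewhere, uniform convergence of the strategies fails for some game that is strategically equivalent, in continuous time, to the given one.

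We also give two explicit games whose HJB systems are solved by heat equations and whose discrete values have no limit. The first has an unconstrained leader and a sharp parameter threshold $\kappa^*\approx3.591$. Above it, for generic small smooth terminal costs, the follower's discrete value accumulates at every real number. The second has compact action sets, and its values generically have a continuum of limit points that do not solve the HJB system. Both examples hold for the sampled-data discretization as well.

## 1 Introduction

This paper concerns the passage from discrete to continuous time in Stackelberg stochastic differential games. Let $W$ be a standard Brownian motion and $Z$ a standard Gaussian vector. We write $\|\cdot\|$ for the supremum norm and $\rho(\cdot)$ for the spectral radius. The letters $\mathcal C,c$ denote positive constants that do not depend on the time step.

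Player 1 (the leader) chooses $u\in U_1$ and Player 2 (the follower) chooses $v\in U_2$. With $w=(u,v)\in U:=U_1\times U_2$, the $\mathbb R^n$-valued state satisfies
$$
dX(s)=b(s,X(s),w(s))\,ds+\sigma(s,X(s),w(s))\,dW(s),\qquad X(t)=x, \tag{1.1}
$$
and Player $i$ minimizes
$$
\mathcal J_i(t,x;w)=\mathbb E\Big[\int_t^T f_i(s,X(s),w(s))\,ds+g_i(X(T))\Big]. \tag{1.2}
$$
Put $f=(f_1,f_2)$, $g=(g_1,g_2)$, $a=\sigma\sigma^\top$ and $\mathcal L^w\phi=b\cdot D\phi+\frac12\operatorname{tr}(aD^2\phi)$.

A *static game* is a map $\Phi=(\Phi_1,\Phi_2):U\to\mathbb R^2$. A pair $(u^*,\hat v(u^*))$ is a *solution* of $\Phi$ if $\hat v(u)$ minimizes $\Phi_2(u,\cdot)$ for every $u$, and $u^*$ minimizes $\Phi_1(u,\hat v(u))$. Any tie-breaking rule is allowed. A unique solution is denoted by $w[\Phi]$, and then $\operatorname{val}\Phi:=\Phi(w[\Phi])\in\mathbb R^2$.

**Discrete feedback Stackelberg solution.** Let $h=T/N$ and $t_k=T-kh$, so that $k$ counts the remaining periods. Following Simaan and Cruz [13], the Euler discretization of (1.1)–(1.2) is solved backward from $V^0=g$:
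$$
\begin{aligned}
H^k(x)(w)&=f(t_k,x,w)+h^{-1}\Big[\mathbb E\,V^{k-1}\big(x+hb(t_k,x,w)+\sqrt h\,\sigma(t_k,x,w)Z\big)-V^{k-1}(x)\Big],\\
V^k(x)&=V^{k-1}(x)+hH^k(x)(w^k(x)).
\end{aligned}\tag{1.3}
$$
Here $w^k(x)$ is a solution of the *stage game* $H^k(x)$, Borel in $x$. We call $(V^k,w^k)_k$ a *discrete solution*.

The *sampled-data discretization* keeps (1.1)–(1.2) exact. The players observe the state at grid times only, and each picks a bounded measurable function of time for the coming period, the leader first. It is also solved backward. Unless stated otherwise, we use (1.3).

**The HJB system.** Letting $h\to0$ formally in (1.3) gives
$$
\partial_tV+\operatorname{val}H(t,x)=0,\quad V(T,\cdot)=g,\qquad H(t,x)(w):=f(t,x,w)+\mathcal L^wV(t,x), \tag{1.4}
$$
with the candidate strategies $w^*(t,x)=w[H(t,x)]$.

### 1.1 The convergence problem

This limiting procedure goes back to Başar and Haurie [2]; see also [3, Section 7.6]. For diffusions, Bensoussan, Chen and Sethi [5], Bensoussan et al. [4], and Huang and Shi [10] take the HJB system as their starting point and prove verification theorems. Lü, Ma and Wang [11] record the convergence of the procedure as an open problem. In the linear-quadratic (LQ) case, they recover the Riccati form of (1.4) by a variational argument that involves no discretization.

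For control problems and zero-sum games, convergence follows from the monotonicity of the recursion [1]. The recursion (1.3) is not monotone. The follower's continuation value influences the leader's action, and that action enters the follower's cost at first order. If the follower controls the diffusion, this feedback involves second derivatives of her value, so it competes with the smoothing by the noise. Purely LQ games hide the effect, since their discrete values are quadratic and contain no short waves.

### 1.2 Stability approach and main results

Our results come in four steps. Steps 1–3 assume smooth periodic data, compact action sets, uniform nondegeneracy, and a smooth solution of (1.4) whose static games are regular (Section 2).

**Step 1.** We compute the matrix $\Gamma(\eta)$ by which one stage multiplies a small wave of frequency $\eta/\sqrt h$. Parabolicity of (1.4) only describes $\Gamma$ near $\eta=0$.

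**Step 2.** If (1.4) is parabolic and $\rho(\Gamma(\eta))<1$ for all $\eta\ne0$, then values and strategies converge at rate $O(h)$ (Theorem 3.1). This always applies when the follower does not control the diffusion (Corollary 3.1).

**Step 3.** If $\rho(\Gamma(\eta))>1$ somewhere, the strategies fail to converge uniformly for some strategically equivalent game. For generic equivalent games they converge at no algebraic rate (Theorem 3.2).

**Step 4.** In two explicit one-dimensional games, the values themselves have no limit for generic small terminal costs, under either discretization (Theorems 4.1 and 4.2). Thus the convergence problem has a negative answer in general.

Section 2 contains the assumptions and preliminary results. The criterion is stated in Section 3 and the counterexamples in Section 4. Section 5 evaluates the criterion for games that are LQ in the controls. The proofs are in Section 6.

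### 1.3 Literature review on discrete approximations

The closest work is that of Desmettre [7] on time-inconsistent control with controlled volatility. Near a given smooth equilibrium, and with exact sample-and-hold transitions, he proves first-order convergence of discrete equilibria. There the frozen feedback correction is nilpotent, so no instability occurs. Our proof of Theorem 3.1 has the same outline: linearize, freeze coefficients, and absorb a quadratic remainder. Corollary 3.1 is the Stackelberg counterpart of his nilpotent case.

Amplification matrices are classical for difference schemes [12]. Deducing nonlinear convergence from linearized stability is due to Strang [14], and maximum-norm stability of parabolic schemes was established by Widlund [15]. The growth argument for Theorem 3.2 follows the pattern of Guo and Strauss [9] and Grenier [8]. Bressan and Shen [6] showed that the Hamilton–Jacobi system of a nonzero-sum game may be ill posed. The failure found here is different, since it occurs for parabolic systems.

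## 2 Preliminary

### 2.1 Assumptions and regular static games

We write $p=(t,x)$. Periodic means $2\pi$-periodic in each coordinate of $x$.

**Assumption 1.** The sets $U_1,U_2$ are compact and convex, with nonempty interior in Euclidean spaces. The functions $b,\sigma,f,g$ are $C^\infty$ and periodic, and $a$ is uniformly positive definite.

Under Assumption 1 the stage games are jointly continuous, so discrete solutions exist by measurable selection. Let $\mathcal G=C^4(U;\mathbb R^2)$.

**Definition 2.1.** A game $\Phi\in\mathcal G$ is *regular* if every game in some neighborhood of $\Phi$ in $\mathcal G$ has exactly one solution, and $w[\cdot]$ is $C^2$ on that neighborhood.

The map $\operatorname{val}$ is then $C^2$ there too. Adding a constant vector to a game does not change its solution, so $D\operatorname{val}(\Phi)\zeta=\zeta$ for constant $\zeta\in\mathbb R^2$.

**Assumption 2.** System (1.4) has a periodic $C^\infty$ solution $V$ on $[0,T]\times\mathbb R^n$, and $H(p)$ is regular for every $p$.

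By compactness, there is $\delta_0>0$ such that all games within distance $\delta_0$ of some $H(p)$ are regular, with uniform bounds on the first two derivatives of $w[\cdot]$ and $\operatorname{val}$.

### 2.2 Preliminary results

The usual second-order conditions imply regularity.

**Lemma 2.1.** *Let $\Phi\in\mathcal G$ and let $w^*=(u^*,v^*)$ be an interior point of $U$. Suppose that:*

(i) *$v^*$ is the only best response to $u^*$, and $\partial_{vv}\Phi_2(w^*)>0$, so that the best response near $u^*$ is a function $\hat v(u)$;*

(ii) *$w^*$ is the only minimizer of $\Phi_1$ among pairs $(u,v)$ in which $v$ is a best response to $u$, and $J(u):=\Phi_1(u,\hat v(u))$ satisfies $J''(u^*)>0$.*

*Then $\Phi$ is regular. For $\varphi\in\mathcal G$, put $\dot J(u)=\big[\varphi_1-\partial_v\Phi_1\cdot(\partial_{vv}\Phi_2)^{-1}\partial_v\varphi_2\big](u,\hat v(u))$. Then*
$$
D\operatorname{val}(\Phi)\varphi=\Big(\dot J(u^*),\ \ \varphi_2(w^*)-\partial_u\Phi_2(w^*)\cdot J''(u^*)^{-1}\dot J'(u^*)\Big). \tag{2.1}
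$$

Next we fix notation for the Gaussian transitions. Let $m(p,w)=(b,a)(p,w)$, and let $\mathcal K$ be the convex hull of all points $m(p,w)$ and $(0,a(p,w))$. For $m=(b,a)\in\mathcal K$ and bounded Borel $\phi:\mathbb R^n\to\mathbb R^2$, define
$$
P_m\phi(x)=\mathbb E\,\phi(x+hb+\sqrt h\,a^{1/2}Z),\qquad \mathcal D_m=\frac{P_m-I}{h},\qquad [\phi]=\max_{|\beta|\le5}\sup_{m\in\mathcal K}\|\partial_m^\beta\mathcal D_m\phi\|.
$$
Let $P^p\phi(x)$ and $\mathcal D^p\phi(x)$ denote the static games $w\mapsto P_{m(p,w)}\phi(x)$ and $w\mapsto\mathcal D_{m(p,w)}\phi(x)$. The chain rule gives
$$
|\mathcal D^p\phi(x)|_{\mathcal G}\le\mathcal C[\phi],\qquad |\mathcal D^p\phi(x)-\mathcal D^{p'}\phi(x)|_{\mathcal G}\le\mathcal C|p-p'|\,[\phi]. \tag{2.2}
$$
Differentiating the Gaussian density gives, for $|\beta|\le5$ and a fixed $c_0>0$,
$$
|\partial_m^\beta P_m\phi(x)|\le\mathcal C\,\mathcal M\phi(x),\qquad \mathcal M\phi(x):=\int e^{-c_0|y|^2}|\phi(x+\sqrt h\,y)|\,dy. \tag{2.3}
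$$
If $\partial_m^\beta$ contains a derivative in $b$, this bound gains a factor $\sqrt h$.

## 3 A stability criterion for the limit

### 3.1 The amplification matrix and convergence

Let $\Lambda_p=D\operatorname{val}(H(p))$, extended complex-linearly. For a scalar function $\varphi$ on $U$, write $\Lambda_p[\varphi]$ for the $2\times2$ matrix $\zeta\mapsto\Lambda_p(\varphi\zeta)$.

**Definition 3.1.** For $\eta\in\mathbb R^n$, the *amplification matrix* and the *principal symbol* are
$$
\Gamma_p(\eta)=\Lambda_p\big[e^{-\frac12\eta^\top a(p,\cdot)\eta}\big],\qquad \mathcal A_p(\eta)=\Lambda_p\big[\tfrac12\eta^\top a(p,\cdot)\eta\big].
$$

Thus $\mathcal A_p$ is the principal symbol of the linearization of (1.4), and $\Gamma_p(\eta)=I-\mathcal A_p(\eta)+O(|\eta|^4)$. Consider two conditions, each required for all $p$ and all $\eta\ne0$:

- **(P)** the eigenvalues of $\mathcal A_p(\eta)$ have positive real parts (parabolicity);
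- **(S)** $\rho(\Gamma_p(\eta))<1$ (stability).

**Theorem 3.1.** *Let Assumptions 1–2, (P) and (S) hold. Then, for all small $h$, the discrete solution of (1.3) is unique and*
$$
\max_{1\le k\le N}\big(\|V^k-V(t_k,\cdot)\|+\|w^k-w^*(t_k,\cdot)\|\big)\le\mathcal Ch. \tag{3.1}
$$

**Corollary 3.1.** *Let Assumptions 1–2 hold, and suppose that $a$ does not depend on $v$. Then (P) and (S) hold, and hence so does (3.1).*

The leader may control the diffusion in Corollary 3.1. Its hypothesis is the nonlinear form of the condition $D_2=0$ in [11].

### 3.2 Sharpness of the criterion

Let $\mathcal X$ be the Fréchet space of periodic $C^\infty$ maps $\psi:[0,T]\times\mathbb R^n\to\mathbb R^2$. Let Game$(\psi)$ have the dynamics (1.1) and the costs
$$
f-\partial_t\psi-\mathcal L^w\psi,\qquad g+\psi(T,\cdot).
$$
By Itô's formula, this adds $\psi_i(t,x)$ to $\mathcal J_i(t,x;w)$ for every control $w$. So these games are *strategically equivalent* in continuous time. Game$(\psi)$ has the HJB solution $V+\psi$, with the same $w^*$, $\mathcal A$ and $\Gamma$.

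For $\psi=-V$ the recursion (1.3) is exact. A necessary condition in terms of $\Gamma$ must therefore refer to the whole family. Let $E_h(\psi)$ be the infimum of $\max_k\|w^k-w^*(t_k,\cdot)\|$ over all discrete solutions of Game$(\psi)$. Under (P) and (S), Theorem 3.1 gives $E_h(\psi)=O(h)$ for every $\psi$.

**Theorem 3.2.** *Let Assumptions 1–2 hold, and suppose that $\rho(\Gamma_p(\eta))>1$ for some $(p,\eta)$. Then:*

(i) *there is $\psi\in\mathcal X$ with $\limsup_{h\to0}E_h(\psi)>0$;*

(ii) *the set of $\psi$ such that $E_h(\psi)=O(h^\theta)$ for some $\theta>0$ is meagre in $\mathcal X$.*

**Remark 3.1.** If $\mathcal A_p(\eta)$ has an eigenvalue with negative real part, then $\rho(\Gamma_p(s\eta))>1$ for small $s>0$. Hence the two theorems leave out only the borderline cases of (P) and (S). Both are proved for the Euler discretization only, and Theorem 3.2 makes no claim about values.

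## 4 Nonexistence of the limit

Let $n=1$, $T=1$, $g=(0,G)$, and
$$
dX=\sqrt v\,dW,\qquad f_2=2(1+u^2)(v-1)^2-u\big(v-1-\kappa(t)\big),
$$
where $\kappa\ge0$ is smooth. The follower chooses the variance. She receives the price $u$, set by the leader, for each unit of variance above the benchmark $1+\kappa$. We consider two leaders.

- **Game A:** $U_1=\mathbb R$, $U_2=[\frac12,\frac32]$, $f_1=(v-1)^2$, and $\kappa$ is constant.
- **Game B:** $U_1=[-1,1]$, $U_2=[\frac12,1]$, and $f_1=20(1-v)+\ell(u)$ with $\ell(u)=u+u^2/4$.

The terminal cost ranges over the open set
$$
\mathcal B=\{G\in C^\infty(\mathbb R)\ \text{periodic}:\ \|G^{(r)}\|<1\ \text{for }r=2,3,4\}.
$$
A property holds for *generic* $G$ if it holds on a dense $G_\delta$ subset of $\mathcal B$ in the $C^\infty$ topology. Put
$$
\gamma_\kappa(z)=(1-\kappa z)e^{-z},\qquad z\ge0.
$$

**Proposition 4.1.** *Let $G\in\mathcal B$. Define $V_2$ by*
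$$
\partial_tV_2+\tfrac{1+\kappa}{2}\,\partial_x^2V_2=0,\qquad V_2(1,\cdot)=G,
$$
*and put $q=\frac12\partial_x^2V_2$. In Game A let $V_1=0$. In Game B let $\partial_tV_1+\frac12\partial_x^2V_1+\ell(q)=0$ with $V_1(1,\cdot)=0$. Then $V$ solves (1.4), with $w^*=(q,1)$.*

*Moreover, Game B satisfies Assumptions 1–2 and (P). The eigenvalues of its matrix $\Gamma_p(\eta)$ are $e^{-z}$ and $\gamma_{\kappa(t)}(z)$, where $z=\eta^2/2$.*

For $\kappa>0$, the minimum of $\gamma_\kappa$ is $-\kappa e^{-1-1/\kappa}$, attained at $z=1+1/\kappa$. It equals $-1$ when $\kappa=\kappa^*$, where
$$
\log\kappa^*=1+1/\kappa^*,\qquad \kappa^*=3.591\ldots
$$
The next two theorems hold for the Euler discretization and for the sampled-data discretization.

**Theorem 4.1.** *Consider Game A.*

(i) *If $0\le\kappa\le\kappa^*$, then for every $G\in\mathcal B$ and all small $h$ there is a unique discrete solution, and (3.1) holds.*

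(ii) *If $\kappa>\kappa^*$, then generic $G\in\mathcal B$ has the following property. For every $y\in\mathbb R$ there is a sequence $h\to0$ along which the discrete solution exists, is unique, and satisfies $V_2^N(0)\to y$.*

Compact action sets keep the values bounded, but they do not restore the limit.

**Theorem 4.2.** *Consider Game B with $\kappa=\kappa^*$ on $[0,\frac12]$ and $\kappa>\kappa^*$ on $(\frac12,1]$. Then generic $G\in\mathcal B$ has the following property. For every $A\in[0,\frac12]$ there is a sequence $h\to0$ along which the discrete solution is unique and*
$$
\max_k\Big(\big\|V_1^k-V_1(t_k,\cdot)-\tfrac{A^2}{8}\big(\tfrac12-t_k\big)^+\big\|+\|V_2^k-V_2(t_k,\cdot)\|\Big)\to0. \tag{4.1}
$$

For $A>0$ the limit in (4.1) is smooth on $\{t<\frac12\}$ and violates the leader's equation there by $A^2/8$.

**Remark 4.1.** The leader's price tracks the curvature of the follower's continuation value. This makes the follower's recursion an explicit scheme for a heat equation with coefficient $(1+\kappa)/2$, smoothed only by a noise of variance $h$. The spatial resolution $\sqrt h$ is tied to the time step, so reducing the step cannot cure the instability.

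## 5 Application

### 5.1 Games that are linear-quadratic in the controls

Let $n=1$ and
$$
b=b_0(p)+B_1u+B_2v,\quad \sigma=\sigma_0(p)+D_1u+D_2v,\quad f_1=\tfrac12R_1u^2+\pi_1,\quad f_2=\tfrac12R_2v^2+\pi_2,
$$
where $\pi_i(p,w)$ is affine in $w$. Suppose that Assumptions 1–2 hold and that Lemma 2.1 applies to every $H(p)$. Put
$$
\Delta_2=R_2+D_2^2\,\partial_x^2V_2,\qquad \mathbf D=D_1R_2/\Delta_2,\qquad \Delta_1=R_1+\mathbf D^2\,\partial_x^2V_1 .
$$
Then $\partial_{vv}H_2=\Delta_2$, $J''=\Delta_1$, and $d\sigma/du=\mathbf D$ along the best response. These are the quantities in the Riccati equation of [11], with $\partial_x^2V_i$ in place of $P_i$. Evaluating at $w^*(p)$, set
$$
\alpha=\frac{2D_2\,\partial_vH_1}{\sigma\Delta_2},\qquad \beta=\frac{2\mathbf D\,\partial_uH_2}{\sigma\Delta_1},\qquad \nu=\beta\Big(\frac{D_2^2\,\partial_x^2V_1}{\Delta_2}+\frac\alpha2\Big),\qquad z=\frac{\sigma^2\eta^2}{2}.
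$$
The function $\varphi(\sigma)=e^{-\sigma^2\eta^2/2}$ satisfies $\sigma\varphi'=-2ze^{-z}$ and $\sigma^2\varphi''=(4z^2-2z)e^{-z}$. Hence (2.1) gives
$$
\Gamma=e^{-z}\begin{pmatrix}1&\alpha z\\ \beta z&1-\nu z+\alpha\beta z^2\end{pmatrix},\qquad \mathcal A=z\begin{pmatrix}1&-\alpha\\-\beta&1+\nu\end{pmatrix}.
$$
By the trace–determinant tests, (P) means $\nu>-2$ and $1+\nu>\alpha\beta$, while (S) means
$$
|1-\nu z|<e^{2z},\qquad |2-\nu z+\alpha\beta z^2|<e^z+(1-\nu z)e^{-z}\qquad\text{for all }z>0. \tag{5.1}
$$

### 5.2 An asset management model

Consider a risk-neutral variant of the model in [11, Section 5]. Two agents share the gains of a fund and pay their own quadratic costs. Thus $b_0=\sigma_0=0$, $g=0$, $R_i>0$ and $\pi_1=\pi_2=-(B_1u+B_2v)$.

Then $V$ does not depend on $x$, and $w^*=(B_1/R_1,B_2/R_2)$. Let $s_i=D_iB_i/R_i$ be the volatility contributed by Agent $i$. Assume $s_1+s_2\ne0$, and let $U$ be a rectangle around $w^*$ on which $\sigma\ne0$. We obtain $\alpha\beta=-\omega$ and $\nu=-\omega/2$, where
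$$
\omega=-\frac{4s_1s_2}{(s_1+s_2)^2}\ge-1 .
$$
So (P) holds exactly when $\omega<4$. In that range, since $2\cosh z-2>z^2$, condition (5.1) reduces to
$$
\omega\big(z^2-\tfrac z2(1+e^{-z})\big)<2+2\cosh z\qquad\text{for all }z>0.
$$
This says $\omega<\omega^*$ for a positive constant $\omega^*$, numerically about $2.9$. The choice $z=\frac52$ shows that $\omega^*<3$.

Positions in the same direction are therefore always stable. If one agent hedges a third of the other's exposure, then $\omega=3$. The HJB system is still parabolic, but Theorem 3.2 applies to the family of equivalent games.

## 6 Proof of the main results

### 6.1 Proofs of Lemma 2.1 and Corollary 3.1

*Proof of Lemma 2.1.* For $(u,\Psi)$ near $(u^*,\Phi)$, compactness forces every best response to lie near $v^*$. The map $(w,\Psi)\mapsto\partial_v\Psi_2(w)$ is $C^3$. By the implicit function theorem, the best response is a unique $C^3$ function $\hat v(u,\Psi)$.

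Fix a small ball around $u^*$. Limits of best responses are best responses. So, by (ii), for $\Psi$ near $\Phi$ every best-response pair with $u$ outside the ball costs the leader more than $(u^*,\hat v(u^*,\Psi))$. Inside the ball, $u\mapsto\Psi_1(u,\hat v(u,\Psi))$ is strictly convex. A second use of the implicit function theorem shows that its minimizer is $C^2$ in $\Psi$.

Along $\Psi=\Phi+\varepsilon\varphi$, the derivative of $\hat v$ in $\varepsilon$ is $-(\partial_{vv}\Phi_2)^{-1}\partial_v\varphi_2$. Hence that of $J$ is $\dot J$, and that of $u^*$ is $-J''(u^*)^{-1}\dot J'(u^*)$. Since $J'(u^*)=0$ and $\partial_v\Phi_2(w^*)=0$, we obtain (2.1). ∎

*Proof of Corollary 3.1.* Let the scalar function $\varphi$ depend only on $u$. Adding $\varepsilon\varphi$ to the follower's cost changes no best response. So the second column of $\Lambda_p[\varphi]$ is $(0,\varphi(u^*))^\top$.

A minimizer of the leader's cost over the compact set of best-response pairs is a solution, and hence is the unique one. Adding $\varepsilon\varphi$ to her cost therefore changes her value by at most $\varepsilon\varphi(u^*)$, for either sign of $\varepsilon$. So the $(1,1)$ entry is $\varphi(u^*)$.

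Thus $\mathcal A_p(\eta)$ and $\Gamma_p(\eta)$ are triangular, with diagonal entries $z$ and $e^{-z}$ respectively, where $z=\frac12\eta^\top a(p,w^*(p))\eta>0$. ∎

### 6.2 Proof of Theorem 3.1

Define the frozen one-step operator
$$
L_p\phi(x)=\Lambda_p\big(P^p\phi(x)\big)=\phi(x)+h\Lambda_p\big(\mathcal D^p\phi(x)\big).
$$
The next two lemmas use only the following facts: the bounded linear maps $\Lambda_p:\mathcal G\to\mathbb R^2$ are periodic and Lipschitz in $p$, fix constants, and satisfy (P) and (S).

**Lemma 6.1.** *For $0\le l\le N$, $|\beta|\le5$ and $m\in\mathcal K$, the operator $\partial_m^\beta\mathcal D_mL_p^l$ is convolution with a matrix-valued measure $\mu$ such that*
$$
\mu(\mathbb R^n)=0,\qquad \int|\mu|(dx)\le\frac{\mathcal C}{(l+1)h},\qquad \int|x|\,|\mu|(dx)\le\frac{\mathcal C}{\sqrt{(l+1)h}}.
$$

*Proof.* The case $l=0$ follows from (2.3). Let $l\ge1$.

**Step 1.** We bound the powers of the symbol. Expanding the product shows that
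$$
|M^j|\le\mathcal C_0r^j\ \text{ for all }j\ge0\quad\Longrightarrow\quad|(M+M')^j|\le\mathcal C_0(r+\mathcal C_0|M'|)^j. \tag{6.1}
$$
We claim that $|\Gamma_p(\eta)^j|\le\mathcal Ce^{-2cj|\eta|^2}$ for all $p,\eta,j$.

- For small $\eta$, we have $\Gamma_p(\eta)=e^{-\mathcal A_p(\eta)}+O(|\eta|^4)$. By (P) and compactness, $|e^{-j\mathcal A_p(\eta)}|\le\mathcal Ce^{-3cj|\eta|^2}$. Now apply (6.1).
- For large $\eta$, nondegeneracy gives $|\Gamma_p(\eta)|\le e^{-2c|\eta|^2}$.
- On the remaining compact set, (S) keeps the spectral radius uniformly below one. The Cauchy integral formula for $\Gamma_p(\eta)^j$ gives the bound.

In the variable $\eta=\sqrt h\,\xi$, the symbol of $L_p$ is $\Gamma_p^h(\eta)=\Lambda_p[e^{i\sqrt h\,b\cdot\eta-\frac12\eta^\top a\eta}]$. After decreasing $c$, we have $|\Gamma^h_p-\Gamma_p|\le\mathcal C\sqrt h\,|\eta|e^{-2c|\eta|^2}$. So (6.1) yields, for $jh\le T$,
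$$
|\Gamma_p^h(\eta)^j|\le\mathcal Ce^{-2cj|\eta|^2+\mathcal Cj\sqrt h|\eta|}\le\mathcal Ce^{-cj|\eta|^2}. \tag{6.2}
$$

**Step 2.** Put $\xi=\zeta/\sqrt{lh}$. The symbol of $L_p$ becomes
$$
B(\zeta)=\Lambda_p\big[e^{Q_{m(p,\cdot)}(\zeta)/l}\big],\qquad Q_m(\zeta)=i\sqrt{lh}\,b\cdot\zeta-\tfrac12\zeta^\top a\zeta .
$$
For $1\le|\alpha|\le n+2$ we have $|\partial^\alpha B|\le\mathcal Cl^{-1}(1+|\zeta|)^{|\alpha|}e^{-c|\zeta|^2/l}$. The Leibniz expansion of $\partial^\alpha(B^l)$ has at most $\mathcal Cl^r$ terms with exactly $r$ differentiated factors. Bounding the undifferentiated blocks by (6.2), we get
$$
|\partial^\alpha(B^l)|\le\mathcal C(1+|\zeta|)^{|\alpha|}e^{-c|\zeta|^2},\qquad|\alpha|\le n+2 .
$$
The symbol of $lh\,\partial_m^\beta\mathcal D_m$ is $l\,\partial_m^\beta(e^{Q_m/l}-1)$. It vanishes at $\zeta=0$, and its derivatives of order at most $n+2$ are bounded by a fixed polynomial.

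Hence the product of the two symbols has its derivatives of order at most $n+2$ bounded in $L^1$. Its inverse Fourier transform has integral zero and is bounded by $\mathcal C(1+|y|)^{-n-2}$. Scaling back by $x=\sqrt{lh}\,y$ proves the lemma. ∎

**Lemma 6.2.** *Let $h\le\frac12$ and $e^0=0$. Suppose that, for $1\le j\le k$,*
$$
e^j(x)=L_{(t_j,x)}e^{j-1}(x)+hr^j(x)+h\tilde r^j(x),
$$
*where $r^j$ is bounded and $R$-Lipschitz, and $\|\tilde r^j\|\le\tilde R$. Then $\max_{j\le k}[e^j]\le\mathcal C(R+\tilde R|\log h|)$, with $\mathcal C$ independent of $k\le N$.*

*Proof.* Fix $y\in\mathbb R^n$ and freeze $p=(t_k,y)$. Then
$$
e^k=h\sum_{j=1}^kL_p^{k-j}(r^j+\tilde r^j+s^j),\qquad s^j(x)=h^{-1}(L_{(t_j,x)}-L_p)e^{j-1}(x).
$$
By (2.2), $|s^j(x)|\le\mathcal C(|x-y|+(k-j)h)[e^{j-1}]$. Apply $\partial_m^\beta\mathcal D_m$, evaluate at $y$, and use Lemma 6.1. Since $\mu$ has zero mass, $r^j$ may be replaced by $r^j-r^j(y)$. Taking suprema,
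$$
[e^k]\le\mathcal C\sum_{l=1}^k\frac{h}{\sqrt{lh}}\big(R+[e^{k-l}]\big)+\mathcal C\tilde R\sum_{l=1}^k\frac1l .
$$
The same inequality holds for every smaller index. Since $\sum_{l\ge1}h(lh)^{-1/2}e^{-\lambda lh}\le\sqrt{\pi/\lambda}$, the quantity $M=\max_{j\le k}e^{-\lambda jh}[e^j]$ satisfies
$$
M\le\mathcal C(R+\tilde R|\log h|)+\mathcal C\lambda^{-1/2}M .
$$
Choosing $\lambda$ large completes the proof. ∎

*Proof of Theorem 3.1.* Take any discrete solution. Put $e^k=V^k-V(t_k,\cdot)$ and $p=(t_k,x)$. By (1.3) and (1.4),
$$
\begin{aligned}
H^k(x)&=H(p)+\varepsilon^k(x)+\mathcal D^pe^{k-1}(x),\\
e^k(x)&=e^{k-1}(x)+h\big[H^k(x)(w^k(x))-\operatorname{val}H(p)+\tau^k(x)\big],
\end{aligned}\tag{6.3}
$$
where
$$
\varepsilon^k(x)(w)=\mathcal D_{m(p,w)}V(t_{k-1},\cdot)(x)-\mathcal L^wV(p),\qquad \tau^k(x)=\frac{V(t_{k-1},x)-V(t_k,x)}{h}-\partial_tV(p).
$$
Since $V$ is smooth, Taylor's formula shows that $\varepsilon^k$ (in $\mathcal G$), $\tau^k$ and their $x$-derivatives are $O(h)$.

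Suppose that $[e^j]\le h^{3/4}$ for all $j<k$, which is true for $k=1$. For small $h$ and $j\le k$, the game $H^j(x)$ is then within $\delta_0$ of $H(t_j,x)$, so its solution is unique. Expanding $\operatorname{val}$ in (6.3) gives the recursion of Lemma 6.2, with
$$
r^j(x)=\Lambda_{(t_j,x)}\varepsilon^j(x)+\tau^j(x),\qquad \|\tilde r^j\|\le\mathcal C(h+[e^{j-1}])^2\le\mathcal Ch^{3/2}.
$$
Hence $[e^k]\le\mathcal C(h+h^{3/2}|\log h|)$. This is at most $h^{3/4}$ for small $h$, which closes the induction.

Thus $[e^k]\le\mathcal Ch$ and $|H^k(x)-H(t_k,x)|_{\mathcal G}\le\mathcal Ch$ for all $k$. The estimate for $w^k$ follows. Finally, (6.3) gives $\|e^k\|\le\|e^{k-1}\|+\mathcal Ch^2$, which proves the estimate for $V^k$. ∎

### 6.3 Proof of Theorem 3.2

**Step 1.** We construct a perturbation that inserts one small wave packet.

By continuity, choose $p_*=(t_*,x_*)$ with $t_*/T\in(0,1)$ rational and $\varrho:=\max_\eta\rho(\Gamma_{p_*}(\eta))>1$. Choose $\eta_*\ne0$ and a unit vector $\zeta\in\mathbb C^2$ with $\Gamma_{p_*}(\eta_*)\zeta=\lambda\zeta$ and $|\lambda|=\varrho$. We use only steps $h$ for which $t_*$ is a grid point, and define $k_0$ by $t_{k_0}=t_*-h$.

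Let $0\le\chi\le1$ denote a smooth cutoff, on $\mathbb R$ or $\mathbb R^n$, equal to one near the origin and supported in the open ball of radius $\frac12$. Put $\epsilon=e^{-(\log h)^2}$. For $l\ge0$, let $F^l$ be the periodic extension of
$$
\epsilon\,\chi\big(h^{-1/4}(x-x_*)\big)\operatorname{Re}\big(\lambda^le^{i\eta_*\cdot x/\sqrt h}\zeta\big).
$$
For small $h$, all phases occur where $\chi=1$. Hence $\epsilon\varrho^l/\sqrt2\le\|F^l\|\le\epsilon\varrho^l$. Define
$$
\psi_h(t,x)=-(t-t_{k_0})\,\chi\big((t-t_{k_0})/h\big)F^0(x).
$$
Every derivative of $\psi_h$ is smaller than any power of $h$ as $h\to0$. In (1.3), passing from $\psi$ to $\psi+\psi_h$ adds $F^0(x)$ to the running cost at stage $k_0$ and changes no other data.

**Step 2.** We show that the packet grows. Put $\bar H(p)=H(p)-\operatorname{val}H(p)$ and $K_0=\lceil(\log h)^2/\log\varrho\rceil$.

*Claim. There is $c_*>0$ with the following property. Let $0<\theta\le\frac14$ and let $h$ be small in terms of $\theta$. Suppose that, for $k\le k_0+K_0$ and all $x$, the stage games $H^k(x)$ of Game$(\psi)$ are within $h^\theta$ of $\bar H(t_k,x)$ in $\mathcal G$, up to additive constants. Then the stage games of Game$(\psi+\psi_h)$ are regular up to some stage $k\le k_0+K_0$ at which its strategy satisfies $\|\tilde w^k-w^*(t_k,\cdot)\|\ge c_*$.*

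Tildes refer to Game$(\psi+\psi_h)$. The two discrete solutions are unique and coincide before stage $k_0$. For $k=k_0+l$ put $Y^l=h^{-1}(\tilde V^k-V^k)$. Then $Y^0=F^0$. As long as $\|Y^{l-1}\|$ is below a small fixed constant, the next perturbed stage game is regular and
$$
Y^l(x)=\operatorname{val}\big(H^k(x)+P^{(t_k,x)}Y^{l-1}(x)\big)-\operatorname{val}H^k(x). \tag{6.4}
$$
Let $L$ be the convolution operator with symbol $\Gamma_{p_*}(\sqrt h\,\xi)$, and let $d(x)$ be the distance from $x$ to $x_*+2\pi\mathbb Z^n$. In (6.4), expand $\operatorname{val}$, freeze the coefficients at $p_*$, and drop the drift. Since $\sqrt h+(K_0+1)h\le h^\theta$, estimate (2.3) gives
$$
|Y^l|\le\mathcal C\,\mathcal MY^{l-1},\qquad|Y^l-LY^{l-1}|\le\mathcal C\big(\|Y^{l-1}\|+h^\theta+d\big)\mathcal MY^{l-1}.
$$
The first bound implies by induction that $\mathcal MY^{l-1}\le\epsilon\,\mathcal C^le^{(h^{1/4}-d)/\sqrt h}$. For $l\le K_0$, this is at most $\epsilon h$ wherever $d\ge2h^{1/4}$. Therefore
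$$
\|Y^l-LY^{l-1}\|\le\mathcal C(\|Y^{l-1}\|+h^\theta)\|Y^{l-1}\|+\mathcal C\epsilon h. \tag{6.5}
$$

Schur triangularization of a $2\times2$ matrix gives $|\Gamma_{p_*}(\eta)^l|\le\mathcal C(1+l)\varrho^l$. Also, $\Gamma_{p_*}$ and its derivatives have Gaussian decay. By the Leibniz rule and Fourier inversion, the kernel $\mu_l$ of $L^l$ in the variable $y=x/\sqrt h$ satisfies
$$
\int(1+|y|)\,|\mu_l|(dy)\le\mathcal C(1+l)^r\varrho^l
$$
for some $r=r(n)$. The amplitude of $F^0$ has Lipschitz constant $\mathcal C\epsilon h^{1/4}$ in $y$. Hence $\|L^lF^0-F^l\|\le\mathcal C\epsilon h^{1/4}(1+l)^r\varrho^l$.

Fix a small $\delta\in(0,1)$, and let $K\le K_0$ be the last index with $\epsilon\varrho^K\le\delta$. Suppose that $l\le K$ and $\|Y^j\|\le2\epsilon\varrho^j$ for $j<l$. Duhamel's formula and (6.5) give
$$
\begin{aligned}
\|Y^l-F^l\|&\le\mathcal C\epsilon h^{1/4}(1+l)^r\varrho^l+\mathcal C\sum_{j=1}^l(1+l-j)^r\varrho^{l-j}(\epsilon\varrho^j+h^\theta)\,\epsilon\varrho^j\\
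&\le\mathcal C\big(\delta+h^\theta(1+K_0)^{r+1}\big)\epsilon\varrho^l\le\tfrac15\epsilon\varrho^l,
\end{aligned}
$$
once $\delta$ and then $h$ are small. By induction, $\frac12\epsilon\varrho^l\le\|Y^l\|\le2\epsilon\varrho^l$ for all $l\le K$.

Since $P_m$ is a contraction for $\|\cdot\|$, (6.4) also gives
$$
\|Y^l\|\le\|Y^{l-1}\|+\mathcal C\|\tilde w^k-w^k\|.
$$
Fix $l_0$ with $\varrho^{l_0}\ge8$. Then $\|Y^K\|-\|Y^{K-l_0}\|\ge\frac14\epsilon\varrho^K\ge\delta/(4\varrho)$. So $\|\tilde w^k-w^k\|\ge\delta/(4\varrho\,\mathcal Cl_0)$ at one of the last $l_0$ stages. As $\|w^k-w^*(t_k,\cdot)\|\le\mathcal Ch^\theta$, the claim follows.

**Step 3.** We prove (i). Game$(-V)$ has running cost $\bar H$ and terminal cost zero. Its discrete values vanish and its stage games equal $\bar H$, so the claim applies to it.

Choose admissible steps with $h_1$ small and $h_{j+1}\le h_j^2$. Put $\psi=-V+\sum_j\psi_{h_j}\in\mathcal X$, and consider the grid of step $h_j$. The terms with $i>j$ are supported strictly between the consecutive grid points $t_*-h_j$ and $t_*$. The terms with $i<j$ are supported where $t\le t_*-h_{j-1}/2<t_{k_0+K_0}$.

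So only $\psi_{h_j}$ affects the first $k_0+K_0$ stages. Hence $E_{h_j}(\psi)\ge c_*$ for every $j$.

**Step 4.** We prove (ii). It suffices to show that, for each $j\ge2$, the set
$$
\mathcal F_j=\{\psi:\ E_h(\psi)<h^{1/j}\ \text{for all }N\ge j\}
$$
is nowhere dense. Let $\psi\in\mathcal F_j$, and take a discrete solution whose strategy error is below $h^{1/j}$. Applied to Game$(\psi)$, formula (6.3) gives
$$
e^k(x)=P_{m(p,w^*(p))}e^{k-1}(x)+h\tilde r^k(x),\qquad\|\tilde r^k\|\le\mathcal Ch^{1/j}(1+[e^{k-1}]).
$$
The evaluation maps $\varphi\mapsto\varphi(w^*(p))$ have all the properties of $\Lambda_p$ used in Lemma 6.2. Hence the finite number $M=\max_k[e^k]$ satisfies $M\le\mathcal Ch^{1/j}|\log h|(1+M)$.

For small $h$, the hypothesis of the claim therefore holds with $\theta=1/(2j)$. For fixed $h$, the finitely many regular stages in the claim depend continuously on the costs. So $E_h\ge c_*/2>h^{1/j}$ on a neighborhood of $\psi+\psi_h$, and this neighborhood misses $\mathcal F_j$. Since $\psi_h\to0$ in $\mathcal X$, the set $\mathcal F_j$ is nowhere dense. ∎

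### 6.4 Proofs of Proposition 4.1 and Theorems 4.1–4.2

We first solve the stage games. Given $\phi=(\phi_1,\phi_2)\in C^2(U_2;\mathbb R^2)$, consider the costs
$$
\int_0^1f\big(t+hs,u(s),v(s)\big)\,ds+\phi(\bar v),\qquad\bar v=\int_0^1v(s)\,ds. \tag{6.6}
$$
The actions are either constants or bounded measurable functions on $[0,1]$. The term $\kappa u$ in $f_2$ has no effect on the solution.

**Lemma 6.3.** *Put $q=\phi_2'(1)$. For either class of actions, the unique solution of (6.6) is $(u,v)\equiv(q,1)$, provided that on $U_2$:*

(A) *in Game A, $\phi_1=0$ and $|\phi_2''|<4(1+q^2)$;*

(B) *in Game B, $|q|<1$, $|\phi_2''|<2$ and $|\phi_1'|<4$.*

*Proof.* Best responses exist by weak compactness and lower semicontinuity.

(A) The leader's cost is nonnegative and vanishes only for $v\equiv1$. If $v\equiv1$ is a best response, the first-order condition gives $u\equiv q$. Conversely, let $u\equiv q$. The follower's cost then exceeds that of $v\equiv1$ by at least
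$$
2(1+q^2)\int_0^1(v-1)^2\,ds-\tfrac12\|\phi_2''\|(\bar v-1)^2 .
$$
This is positive unless $v\equiv1$.

(B) The follower's cost is strictly convex. Its minimizer is characterized by
$$
1-v=\min\Big\{\frac12,\ \frac{(\phi_2'(\bar v)-u)^+}{4(1+u^2)}\Big\}.
$$
It is constant when $u$ is constant, and it equals one when $u\equiv q$. Since $|\phi_2'(\bar v)-q|\le2(1-\bar v)\le1$, the numerator is at most $3$. Thus
$$
8(1-v)\ge(\phi_2'(\bar v)-u)^+\ge(q-u)^+-2(1-\bar v),
$$
and so $10(1-\bar v)\ge\int(q-u)^+$. As $\frac12\le\ell'\le\frac32$, the leader's cost exceeds that of $(q,1)$ by at least
$$
16(1-\bar v)-\tfrac32\int(q-u)^++\tfrac12\int(u-q)^+\ge\tfrac1{10}\int|u-q|.\qquad∎
$$

*Proof of Proposition 4.1.* The game $H(p)$ is (6.6) with constant actions, $h=0$ and $\phi_i(v)=\frac v2\partial_x^2V_i$. By the maximum principle, $|q|,|\partial_xq|,|\partial_x^2q|<\frac12$. These bounds imply
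$$
|\partial_x^2\ell(q)|=\big|(1+\tfrac q2)\partial_x^2q+\tfrac12(\partial_xq)^2\big|\le\tfrac34. \tag{6.7}
$$
Hence $\frac12|\partial_x^2V_1|\le\frac38$ in Game B. Lemma 6.3 now gives $w^*=(q,1)$ in both games, and (1.4) follows.

In Game B, let $\Phi$ be close to $H(p)$ in $\mathcal G$. Then $3\le\partial_{vv}\Phi_2\le9$. The function $u\mapsto\partial_v\Phi_2(u,1)$ has slope near $-1$ and a unique zero $u_0$, which is $C^3$ in $\Phi$. The best response equals one for $u\ge u_0$, and satisfies $1-v\ge(u_0-u)/10$ for $u<u_0$.

Since $\partial_v\Phi_1\le-19$ and $\frac14\le\partial_u\Phi_1\le\frac74$, the unique solution is $(u_0,1)$. So $H(p)$ is regular, and for $\varphi=\varphi(v)$,
$$
\Lambda_p[\varphi]=\begin{pmatrix}\varphi(1)&\ell'(q)\varphi'(1)\\0&\varphi(1)+\kappa\varphi'(1)\end{pmatrix}.
$$
Taking $\varphi=zv$ and $\varphi=e^{-zv}$ gives the remaining assertions. ∎

*Proof of Theorems 4.1 and 4.2.* There are five steps.

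**Step 1.** We reduce the discrete games to an explicit recursion. Let $S_\tau=e^{\tau\partial_x^2/2}$ be the heat semigroup. In both discretizations, the stage game has the form (6.6) with
$$
\phi(v)=h^{-1}\big(S_{hv}V^{k-1}-V^{k-1}\big)(x).
$$
In the Euler case $\kappa$ is frozen at $\kappa_k=\kappa(t_k)$. In the sampled-data case, let $\kappa_k$ be the mean of $\kappa$ over $[t_k,t_{k-1}]$. Starting from $V^0=(0,G)$, define
$$
q^k=\tfrac12\partial_x^2S_hV_2^{k-1},\qquad V_2^k=S_hV_2^{k-1}+h\kappa_kq^k,\qquad V_1^k=\begin{cases}0&\text{(Game A)},\\ S_hV_1^{k-1}+h\ell(q^k)&\text{(Game B)}.\end{cases}\tag{6.8}
$$
Call $(G,N)$ *good* if this sequence satisfies (A), respectively (B), at every stage and every $x$. By Lemma 6.3 and induction, (6.8) with $w^k=(q^k,1)$ is then the unique discrete solution.

For fixed $N$, goodness is an open condition on $G$, since it consists of strict inequalities on compact sets. At stage $k$, the $j$th Fourier coefficient of the follower's value is multiplied by $\gamma_{\kappa_k}(hj^2/2)$.

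**Step 2.** We prove Theorem 4.1(i). If $\kappa\le\kappa^*$, then $|\gamma_\kappa|\le1$. Also $|\gamma_\kappa(z)-e^{-(1+\kappa)z}|\le\mathcal Cz^2$. With $z=hj^2/2$, this gives
$$
|\gamma_\kappa(z)^k-e^{-k(1+\kappa)z}|\le\mathcal Ckz^2\le\mathcal Chj^4 .
$$
Thus $V_2^k-V_2(t_k,\cdot)=O(h)$ in every $C^r$ norm. In particular $\phi_2''=\frac h4\partial_x^4S_{hv}V_2^{k-1}=O(h)$. So $(G,N)$ is good for large $N$, and (3.1) follows.

**Step 3.** We add one short wave to the terminal cost. Let $\bar G\in\mathcal B$ be a trigonometric polynomial, and let $\bar V$ be the corresponding solution in Proposition 4.1. Such $\bar G$ are dense in $\mathcal B$.

Fix $z_0\in(1,\frac43)$. For a large integer $j$, let $N$ be an integer nearest to $j^2/(2z_0)$. Then $z:=hj^2/2=z_0+O(h)$. Take $G=\bar G+\epsilon\cos jx$. By linearity,
$$
q^k=\bar q^k+A_k\cos jx,\qquad A_k=-\tfrac12\epsilon j^2e^{-z}\prod_{i<k}\gamma_{\kappa_i}(z).
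$$
The part of $V_2^k$ generated by $\bar G$ has a fixed finite set of frequencies. So it is within $O(h)$ of $\bar V_2(t_k,\cdot)$ in every $C^r$ norm. In particular, for large $j$, the function $\bar q^k$ and its first two derivatives are smaller than $\frac12$ in absolute value. Moreover, since $ze^{z/2}<3$,
$$
\phi_2''(v)=-ze^{z(1-v)}A_k\cos jx+O(h),\qquad|\phi_2''|\le3|A_k\cos jx|+O(h). \tag{6.9}
$$
The terms $O(h)$ here do not depend on $\epsilon$.

**Step 4.** We prove Theorem 4.1(ii). Take $z_0=1+1/\kappa$, so that $|\gamma_\kappa(z_0)|>1$. Given $y\in\mathbb R$, choose
$$
\epsilon=\big(y-\bar V_2(0,0)\big)\gamma_\kappa(z)^{-N}.
$$
Then $\epsilon=O(e^{-cj^2})$, so $G\to\bar G$ in $C^\infty$ as $j\to\infty$. Also $V_2^N(0)=y+O(h)$. By (6.9), at every point,
$$
|\phi_2''|\le3|q^k|+2<4\big(1+(q^k)^2\big).
$$
Hence $(G,N)$ is good, however large the amplitudes $A_k$ become.

For rational $y$ and $i\ge1$, let $\mathcal O_{y,i}$ be the set of $G\in\mathcal B$ such that, for some $N\ge i$, the pair $(G,N)$ is good and $|V_2^N(0)-y|<1/i$. This set is open by Step 1, and we have just shown that it is dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. For $G$ in the intersection, a diagonal argument reaches every real $y$.

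**Step 5.** We prove Theorem 4.2. Take $z_0=1+1/\kappa^*$. This is a critical point of $\gamma_{\kappa^*}$ with value $-1$, so
$$
|\gamma_{\kappa_i}(z)|=1+(\kappa_i-\kappa^*)ze^{-z}+O(h^2).
$$
Given $A\in[0,\frac12)$, choose $\epsilon$ so that $\max_k|A_k|=A$. Since $\kappa>\kappa^*$ on $(\frac12,1]$, we have $\epsilon=O(e^{-cj^2})$, and so $G\to\bar G$. For the same reason, $A_k\to0$ uniformly for $t_k\ge\frac12+\delta$, for each $\delta>0$. Since $\kappa=\kappa^*$ on $[0,\frac12]$, we have $|A_k|\to A$ uniformly for $t_k\le\frac12$.

We verify (B). Clearly $|q^k|<1$, and (6.9) gives $|\phi_2''|<2$. For the leader,
$$
\phi_1'(v)=\frac h2\sum_{i<k}\partial_x^2S_{h(v+k-1-i)}\,\ell(q^i),
$$
where
$$
\ell(q^i)=\Big[\ell(\bar q^i)+\frac{A_i^2}{8}\Big]+A_i\Big(1+\frac{\bar q^i}{2}\Big)\cos jx+\frac{A_i^2}{8}\cos2jx. \tag{6.10}
$$
As in (6.7), the bracket contributes at most $\frac38$ to $|\phi_1'|$. Let $B$ be a trigonometric polynomial with bounded degree and coefficients. The frequencies of $B\cos jx$ are $\pm j+O(1)$, so for $s\ge\frac12$,
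$$
\tfrac h2\partial_x^2S_{hs}(B\cos jx)=-ze^{-zs}B\cos jx+O(\sqrt h\,e^{-s/2}).
$$
Furthermore,
$$
\sum_{l\ge0}ze^{-z(l+1/2)}=\frac{z/2}{\sinh(z/2)}\le1 .
$$
The same statements hold for the frequency $2j$, with $4z$ in place of $z$. Therefore $|\phi_1'|\le\frac38+\frac58+\frac1{32}+o(1)<4$, and $(G,N)$ is good for large $j$.

It remains to compute the values. The coefficient of $\cos jx$ in $V_2^k$ is $O(h|A_k|)$, so $V_2^k=\bar V_2(t_k,\cdot)+O(h)$. In the sum $V_1^k=h\sum_{i\le k}S_{h(k-i)}\ell(q^i)$, the last two terms of (6.10) decay geometrically in $k-i$ and contribute $O(h)$. Hence, uniformly in $k$ and $x$,
$$
V_1^k=\bar V_1(t_k,\cdot)+\frac h8\sum_{i\le k}A_i^2+O(h)=\bar V_1(t_k,\cdot)+\frac{A^2}{8}\Big(\frac12-t_k\Big)^++o(1).
$$
The solution $V$ associated with $G$ tends uniformly to $\bar V$, so the left side of (4.1) tends to zero as $j\to\infty$.

For rational $A\in[0,\frac12)$ and $i\ge1$, consider the set of $G\in\mathcal B$ such that, for some $N\ge i$, the pair $(G,N)$ is good and the left side of (4.1) is below $1/i$. This set is open and dense. Baire's theorem and a diagonal argument give (4.1) for every $A\in[0,\frac12]$. ∎
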